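# Necessary and Sufficient Conditions for Uniform Convergence Rates of Kernel Estimators in Recurrent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel-weighted error sums whose regressor is a Harris recurrent Markov chain on $\mathbb R^d$ with a uniform local minorization and an invariant density free of narrow spikes. Let $W$ be the largest number of visits paid to one cell of a fixed grid during one regeneration cycle. For independent exogenous errors with enough moments and admissible polynomially shrinking bandwidths, the rate proposed by Gao, Kanaya, Li and Tjøstheim holds uniformly on the whole space if and only if $\Pr(W>u)=O(1/u)$. Sufficiency extends to martingale difference errors. The same condition gives an almost sure rate with a logarithmic loss in place of a polynomial one. This loss is given by an integral test, which is exact for random walks and threshold unit root models with regular innovations. For bounded invariant densities, we also find the critical growth exponent of the domains on which the rate holds. A counterexample shows that the assumptions of the earlier working paper do not suffice for its theorems.

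*JEL subject classifications:* C13, C14, C22.

*Keywords:* Harris recurrence, integral test, kernel estimation, maximal local time, uniform convergence.

## 1 Introduction

This paper asks for which recurrent regressors a kernel average converges uniformly at the expected rate. For stationary mixing data, Hansen (2008) obtained the rate $\sqrt{\log n/(nh^d)}$ on unbounded sets. Bertail and Portier (2019) studied positive recurrent chains by regeneration. A null recurrent chain regenerates only about $a(n)=o(n)$ times by time $n$ (Karlsen and Tjøstheim, 2001), so the natural candidate for the uniform rate is
$$\eta_n=\sqrt{\frac{\log n}{a(n)h^d}}.$$

Gao, Kanaya, Li and Tjøstheim (2013; hereafter GKLT) stated this rate, in probability, for scalar $\beta$-null recurrent chains on intervals of length about $n^{1-\beta}$. Their almost sure rate loses a power of $n$. Wang and Chan (2014) proved a general martingale bound, given control of the kernel occupation sums, and stated such control for regular Harris chains with bounded invariant density. For partial sums of linear processes, Chan and Wang (2014) and Duffy (2017) obtained rates in probability on wide domains. Li, Liu, Wang and Wu (2017) derived a Gumbel limit for unit root regressors. Bertail, Durot and Fernández (2024) gave uniform laws for null recurrent chains on a fixed small set.

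We show that the rate on large domains depends on a feature of the chain that neither $\beta$ nor a bound on the invariant density controls. This is the *peak* $W$, the maximal cell occupation within one regeneration cycle. Under the local conditions on the chain and the error and bandwidth conditions of Section 3, we prove the following.

1. The rate $\eta_n$ holds on all of $\mathbb R^d$ if and only if $\Pr(W>u)=O(1/u)$. A scale of slower rates is characterized in the same way. Regular variation of $a(n)$ is not needed.
2. If the invariant density is bounded, the rate $\eta_n$ holds on $|x|\le a(n)^\theta$ for $\theta$ below an explicit exponent, and fails above it.
3. If $\Pr(W>u)=O(1/u)$, the almost sure rate on $\mathbb R^d$ is $o(\psi(n)\eta_n)$ for every nondecreasing $\psi$ with $\sum 1/(n\psi(n))<\infty$. Among slowly varying $\psi$, this test is exact for the random walks and threshold models of Example 2.1.

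A drift criterion verifies the peak condition for a class of nonlinear autoregressions. Some condition of this kind is unavoidable. We exhibit a chain that satisfies all the assumptions of GKLT and violates their Theorems 3.1 and 3.2. For $\beta\le1/2$, the supremum in those theorems can even diverge. Our results thus correct those theorems as well as sharpen their conclusions. All statements about GKLT refer to the 2013 working paper, which we have not compared with the journal version.

Section 2 introduces the peak and two examples. Section 3 states the main results, Section 4 treats density and regression estimation, and Section 5 concludes. Appendix A collects tools, and Appendix B contains the main proofs.

## 2 Some basic notions for Markov chains

Let $|\cdot|$ be the maximum norm on $\mathbb R^d$ and $B(x,\rho)=\{z:|z-x|\le\rho\}$. Let $\{X_t,t\ge0\}$ be a Harris recurrent chain on $\mathbb R^d$ with transition kernel $\mathsf P$ and any initial law. We assume a minorization $\mathsf P(z,\cdot)\ge s(z)\nu(\cdot)$, where $\nu$ is a probability measure, $0\le s\le1$, and $s$ has positive integral under the invariant measure.

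Nummelin's (1984) split chain attaches to $X_t$ a mark $T_t\in\{0,1\}$, which equals 1 with probability $s(X_t)$. If $T_t=1$, then $X_{t+1}$ is drawn from $\nu$. Otherwise it is drawn from the normalized remainder of $\mathsf P(X_t,\cdot)$. Let $\tau=\tau_0<\tau_1<\cdots$ be the times with $T_t=1$, and let $N(n)=\max\{k:\tau_k\le n\}$. The maximum of an empty set is zero.

The blocks $(X_t:\tau_{k-1}<t\le\tau_k)$, $k\ge1$, are independent copies of $(X_0,\dots,X_\tau)$ under $\Pr_\nu$, the law of the chain started from $\nu$. We normalize the invariant measure by
$$\pi(A)=\mathsf E_\nu\sum_{t=0}^\tau 1_A(X_t).$$

Let $D$ be the length of a generic block, and define
$$a(u)=\frac{u}{\mathsf E\min(D,u)},\qquad u\ge1. \tag{2.1}$$
Then $N(n)\asymp_P a(n)$, meaning that both ratios are $O_P(1)$ (Lemma A.1). For a positive recurrent chain, $a(n)\asymp n$.

By Theorem 3.1 of Karlsen and Tjøstheim (2001), the chain is $\beta$-null recurrent, $0<\beta<1$, exactly when $\Pr(D>n)\sim1/\{\Gamma(1-\beta)n^\beta L_s(n)\}$ with $L_s$ slowly varying. In that case
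$$a(n)\sim\Gamma(2-\beta)n^\beta L_s(n),\qquad \Pr(D>n)\sim(1-\beta)/a(n). \tag{2.2}$$

Fix $r>0$. The overlapping cubes $C_j=B(rj,r)$, $j\in\mathbb Z^d$, are called *cells*. For $J\subset\mathbb Z^d$, put
$$\ell_n(j)=\sum_{t=0}^n1_{C_j}(X_t),\qquad M_n^J=\max_{j\in J}\ell_n(j).$$

**Definition 2.1.** *The peak over $J$ is the variable $W^J=M_\tau^J$ under $\Pr_\nu$. We write $M_n$ and $W$ when $J=\mathbb Z^d$, and $M_n(R)$ and $W(R)$ when $J=\{j:|rj|\le R\}$.*

**Example 2.1.** Let $d=1$ and $X_t=g(X_{t-1})+v_t$, where $g$ is measurable,
$$\sup_{|x-y|\le1}|g(x)-g(y)|<\infty,\qquad |g(x)|\le|x|\ \text{ for large }|x|.$$
The $v_t$ are i.i.d. with mean zero and finite fourth moment. Their density $f$ is bounded, bounded away from zero on compact sets, and monotone in each tail.

Two special cases are the random walk, $g(x)=x$, and the threshold model, in which $g(x)=\alpha x$ on a compact set and $g(x)=x$ elsewhere. Both are $\frac12$-null recurrent (Kallianpur and Robbins, 1954; Gao, Tjøstheim and Yin, 2013).

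**Example 2.2.** Let $0<\beta<1$ and $\omega=1/(1-\beta)$. Define a stochastic matrix on $\mathbb Z$ by
$$Q(0,0)=\tfrac12,\qquad Q(0,k)=c_\beta|k|^{-\omega},\qquad Q(k,0)=1-Q(k,k)=\tfrac12|k|^{-\omega}\quad(k\ne0),$$
where $c_\beta$ is a normalizing constant. Let $\varphi$ be a smooth symmetric unimodal density supported on $[-\frac14,\frac14]$. Let $\chi$ equal 1 on $[-\frac14,\frac14]$, vanish outside $(-\frac34,\frac34)$, and interpolate linearly. The *trap chain* on $\mathbb R$ has transition density
$$\sum_{i,k}\chi(z-i)Q(i,k)\varphi(y-k).$$
We take $s(z)=\sum_i\chi(z-i)Q(i,0)$ and $\nu(dy)=\varphi(y)dy$. A distant site is entered rarely but holds the chain for a long time. The two effects cancel in the invariant density, which is
$$p(x)=\varphi(x)+2c_\beta\sum_{k\ne0}\varphi(x-k). \tag{2.3}$$

## 3 Main results

As in GKLT, the basic object is
$$\Phi_n(x)=\frac{S_n(x)}{N(n)h^d},\qquad S_n(x)=\sum_{t=0}^nL\Big(\frac{X_t-x}{h}\Big)e_t,$$
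with $\Phi_n=0$ when $N(n)=0$. Write $\|\Phi_n\|_R=\sup_{|x|\le R}|\Phi_n(x)|$, and write $\|\Phi_n\|$ for the supremum over $\mathbb R^d$.

**Assumption 1.** There are $r>0$, $b\in(0,1)$ and $C_0<\infty$ with the following properties.

(i) For each $j$ there is a probability measure $\nu_j$ such that $\mathsf P(z,\cdot)\ge b\nu_j$ for all $z\in C_j$.

(ii) The measure $\pi$ has a density $p$ with $p(x)\le C_0\,\pi(B(x,r/4))$ for all $x$.

**Assumption 2.** (i) The kernel $L$ is Lipschitz on $\mathbb R^d$, supported in $B(0,1)$, and not identically zero. The deterministic bandwidth $h=h_n$ tends to zero, and $a(n)h^d\ge n^{\varepsilon_0}$ for some $\varepsilon_0>0$ and all large $n$.

(ii) For some filtration $\{\mathcal G_t\}$, $X_t$ is $\mathcal G_{t-1}$-measurable, $e_t$ is $\mathcal G_t$-measurable, and $\mathsf E(e_t\mid\mathcal G_{t-1})=0$. For some $q>2/\varepsilon_0$, the moments $\mathsf E(|e_t|^q\mid\mathcal G_{t-1})$ are bounded by a constant.

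**Assumption 3.** The $e_t$ are mutually independent and independent of the split chain, with $\inf_t\mathsf Ee_t^2>0$. Also, $h\le n^{-\varepsilon_1}$ for some $\varepsilon_1>0$ and all large $n$.

**Remark 3.1.** (i) Assumption 1 neither implies nor follows from the conditions of GKLT. Part (i) is the uniform minorization used in their displays (B.10)–(B.11), but we need it only at some radius $r$. Part (ii) excludes narrow spikes. It holds if $p$ is bounded above and away from zero, and also if $d=1$ and $p$ is positive and continuous with monotone tails.

(ii) Assumption 3 is used only for lower bounds and necessity. All upper bounds below hold without it.

(iii) The moment order is essentially that of Wang and Chan (2014), and it serves for both weak and strong results. For a random walk with $h=n^{-1/10}$, it is any $q>5$. The two theorems of GKLT ask for 10 and 16 moments.

Our first theorem determines the order of the supremum and characterizes the weak rates.

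**Theorem 3.1.** *Let Assumptions 1–3 hold.*

*(i) There are constants $0<c<C<\infty$ such that, almost surely, for all large $n$,*
$$\frac{c}{N(n)}\sqrt{\frac{M_n\log n}{h^d}}\le\|\Phi_n\|\le\frac{C}{N(n)}\sqrt{\frac{M_n\log n}{h^d}}. \tag{3.1}$$

*(ii) We have $\|\Phi_n\|=O_P(\eta_n)$ if and only if*
$$\Pr(W>u)=O(1/u)\qquad\text{as }u\to\infty. \tag{3.2}$$
*More generally, for each $\kappa\in(0,1]$,*
$$\|\Phi_n\|=O_P\big(a(n)^{(1-\kappa)/(2\kappa)}\eta_n\big)\iff\Pr(W>u)=O(u^{-\kappa}).$$

**Remark 3.2.** The delicate case is $\kappa=1$, which contains the random walk. A sum of $m$ independent peaks with tail $1/u$ has order $m\log m$. Bounding $M_n$ by the sum of the block peaks therefore loses a logarithm. Lemma B.1 removes this loss by grouping the cells according to the median peak of the chain restarted from them.

When (3.2) fails, the rate $\eta_n$ may survive on smaller domains. Define
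$$\theta^*=\sup\{\theta\ge0:\Pr(W(u^\theta)>u)=O(1/u)\}\in[0,\infty].$$
The set contains $0$ by Lemma A.2.

**Theorem 3.2.** *Let Assumptions 1–3 hold, and let $p$ be bounded. The relation*
$$\sup_{|x|\le a(n)^\theta}|\Phi_n(x)|=O_P(\eta_n)$$
*holds for $0<\theta<\theta^*$ and fails for $\theta>\theta^*$.*

We turn to strong rates. For a positive nondecreasing function $\psi$, put $\mathcal I(\psi)=\sum_n1/\{n\psi(n)\}$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose $\mathcal I(\psi)<\infty$. If (3.2) holds, then*
$$\|\Phi_n\|=o(\psi(n)\eta_n)\quad a.s.$$
*If $\mathsf EW<\infty$, then $\|\Phi_n\|=o(\sqrt{\psi(n)}\,\eta_n)$ a.s.*

*(ii) Suppose that Assumption 3 holds, the chain is $\beta$-null recurrent, and $\psi$ is slowly varying with $\mathcal I(\psi)=\infty$. Then*
$$\limsup_n\frac{\|\Phi_n\|}{\sqrt{\psi(n)}\,\eta_n}=\infty\quad a.s.$$
*If, in addition, the number of cells visited by time $n$ is $O_P(n/a(n))$, then*
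$$\limsup_n\frac{\|\Phi_n\|}{\psi(n)\eta_n}=\infty\quad a.s.$$

**Remark 3.3.** Under (3.2), the factor $n^{\varepsilon_0/2}$ in the strong rate of GKLT can be replaced by $\log n\,(\log\log n)^{1+\delta}$, for any $\delta>0$, on the whole space. Taking $\psi=1$ in part (ii) shows that, under Assumptions 1–3, $\|\Phi_n\|=O(\eta_n)$ never holds almost surely for a $\beta$-null recurrent chain.

Condition (3.2) can be checked from one-step transitions.

**Proposition 3.4.** *Let Assumption 1(i) hold, and let $a(n)\ge n^{\varepsilon_0}$ for some $\varepsilon_0>0$ and all large $n$. Suppose there are a measurable $V:\mathbb R^d\to[0,\infty)$, a bounded Borel set $F$, a constant $b'>0$ and integers $k_j\ge0$ such that*

*(a) $\mathsf PV\le V$ outside $F$, and $\sup_F\mathsf PV<\infty$;*

*(b) $\mathsf P(z,\{V\le k_j\})\ge b'$ and $\mathsf P(z,\{V\ge k_j+1\})\ge b'$ for all $j$ and all $z\in C_j$.*

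*Then (3.2) holds.*

**Corollary 3.5.** *The chains of Example 2.1 are Harris recurrent and satisfy Assumption 1. Under Assumption 2 they satisfy (3.2), so that $\|\Phi_n\|=O_P(\eta_n)$.*

*For the random walk and the threshold model, $a(n)\asymp\sqrt n$. For these two models, under Assumptions 2 and 3 and for every positive nondecreasing slowly varying $\psi$, almost surely*
$$\limsup_n\frac1{\psi(n)}\sqrt{\frac{\sqrt n\,h}{\log n}}\;\sup_{x\in\mathbb R}|\Phi_n(x)|=\begin{cases}0,&\mathcal I(\psi)<\infty,\\ \infty,&\mathcal I(\psi)=\infty.\end{cases}$$

**Corollary 3.6.** *The trap chain is $\beta$-null recurrent with $a(n)\asymp n^\beta$. It satisfies Assumption 1 and all the conditions that GKLT place on the regressor, and it has $\theta^*=1-\beta$. Under Assumptions 2 and 3,*
$$\sup_{|x|\le n^{1-\beta}\log n}|\Phi_n(x)|\asymp_P n^{(1-\beta)/2}\eta_n\asymp n^{1/2-\beta}\sqrt{\frac{\log n}{h}}. \tag{3.3}$$

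**Remark 3.4.** Take standard normal errors and $h=n^{-\beta/5}$. Then (3.3) contradicts Theorem 3.1 of GKLT, and also their Theorem 3.2 for small $\varepsilon_0$. For this chain, the critical domain has radius $n^{\beta(1-\beta)}$, which is well below $n^{1-\beta}$.

The step that fails is their Lemma B.2. It bounds the expected number of visits to $[x-1,x+1]$ before regeneration, uniformly in $x$ and the starting point. For the trap chain started at $x=k\neq0$, that expectation is $2|k|^\omega$.

The example also contradicts the occupation bound (2.19) of Wang and Chan (2014), whose proof uses a similar uniform block moment bound. Indeed, $M_n\asymp_Pn$, so some window of width $h$ holds at least order $nh$ observations. Their martingale theorems are unaffected.

## 4 Applications in density and regression estimation

In this section $L$ is a probability density. Define
$$\hat p_n(x)=\frac1{N(n)h^d}\sum_{t=0}^nL\Big(\frac{X_t-x}h\Big).$$
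The peak also decides whether this estimator is uniformly consistent.

**Theorem 4.1.** *Let Assumptions 1 and 2(i) hold, and let $p$ be bounded and uniformly continuous. Then*

*(i) $\|\hat p_n-p\|=O_P(1)$ if and only if $\Pr(W>u)=O(1/u)$;*

*(ii) $\|\hat p_n-p\|=o_P(1)$ if and only if $\Pr(W>u)=o(1/u)$;*

*(iii) $\|\hat p_n-p\|\to0$ a.s. if and only if $\mathsf EW<\infty$.*

Now let $Y_t=m_0(X_t)+e_t$, and let $\hat m_n$ be the Nadaraya–Watson estimator with kernel $L$. On domains selected by the estimated density, as in Duffy (2017), no condition on the peak is needed.

**Corollary 4.2.** *Let Assumption 2 hold, and let $m_0$ be Lipschitz. For each $\delta>0$,*
$$\sup_{x:\,\hat p_n(x)\ge\delta}|\hat m_n(x)-m_0(x)|=O\Big(\sqrt{\frac{\log n}{N(n)h^d}}+h\Big)\quad a.s.$$

**Remark 4.1.** A trap inflates the denominator of $\hat m_n$ together with its numerator. The counterexample therefore affects arguments that bound these two quantities separately, while the ratio remains well behaved where data accumulate.

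## 5 Conclusions

For chains satisfying Assumption 1, and under our error and bandwidth conditions, the maximal occupation within one regeneration block determines whether the rate $\eta_n$ holds on the whole space. It also gives the critical domain exponent when the invariant density is bounded. The corresponding strong rate obeys an integral test that is exact in the two unit root examples. We have not settled the boundary case $\theta=\theta^*$, or necessity for dependent errors.

## Appendix A: Useful results in Markov theory

Throughout, $c$ and $C$ are positive deterministic constants that may change from line to line. A subscript $k$ on $D$ or $W^J$ refers to block $k$.

We use the following standard facts (Nummelin, 1984, Chapters 4–5; Karlsen and Tjøstheim, 2001, Section 3). Suppose a Harris chain is split by any minorization $\mathsf P\ge s'\otimes\nu'$ with $\int s'd\pi>0$. Then $\int s'd\pi<\infty$, regeneration occurs almost surely from every initial law, and the expected occupation measure of a block is $\pi/\int s'd\pi$.

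Let $\mathcal F_t=\sigma(X_0,\dots,X_t,T_0,\dots,T_{t-1})$. For a stopping time $\sigma$ of this filtration, $\{\sigma\le\tau\}\in\mathcal F_\sigma$. Given $\mathcal F_\sigma$, on $\{\sigma<\infty\}$, the process from time $\sigma+1$ onwards is a split chain with initial law $\mathsf P(X_\sigma,\cdot)$. We call it the *restarted chain*. Assumption 1(i) gives, for any measurable set $E$ of paths,
$$\Pr(\text{restarted chain}\in E\mid\mathcal F_\sigma)\ge b\Pr\nolimits_{\nu_j}(E)\quad\text{on }\{X_\sigma\in C_j\}. \tag{A.1}$$

Parts (i)–(iii) of the first lemma are of a classical kind; compare Chen (1999) and Chung and Hunt (1949).

**Lemma A.1.** *(i) The function $a$ is nondecreasing and unbounded, with $a(u)\le u$ and $a(2u)\le2a(u)$. Moreover, $\Pr(D_1+\dots+D_m>u)\le m/a(u)$.*

*(ii) Let $N^*(n)=\min\{m:D_1+\dots+D_m>n\}$. Then $N(n)+1\le N^*(n)$, $\mathsf EN^*(n)\le2a(n)$, and $N(n)\asymp_Pa(n)$.*

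*(iii) If $a(n)\ge n^{\varepsilon_0}$ eventually and $\mathcal I(\psi)<\infty$, then $N(n)\psi(n)/a(n)\to\infty$ a.s.*

*(iv) If deterministic $J_n$ and $y_n$ satisfy $\Pr(M_n^{J_n}>y_n)\le1/4$ for large $n$, then $\Pr(W^{J_n}>y_n)\le16/a(n)$ for large $n$.*

**Proof.** The properties of $a$ follow from $1\le D<\infty$. Markov's inequality for $\sum_{k\le m}\min(D_k,u)$ completes (i).

Since $\sum_{k\le N^*(n)}\min(D_k,n)\le2n$, Wald's identity gives $\mathsf EN^*(n)\le2a(n)$. By (i),
$$\Pr(N(n)<m)\le\Pr(\tau_0>n/2)+2m/a(n). \tag{A.2}$$
This proves (ii).

For (iii), fix $K>0$ and put $m_i=\lceil Ka(2^i)/\psi(2^i)\rceil$. Then
$$\Pr(D_1+\dots+D_{m_i}>2^{i-1})\le 2K/\psi(2^i)+2/a(2^i),$$
which is summable in $i$. Almost surely, for large $i$ and $2^i\le n<2^{i+1}$, it follows that $N(n)\ge m_i\ge Ka(n)/\{2\psi(n)\}$. Since $K$ is arbitrary, (iii) holds.

For (iv), take $m=\lfloor a(n)/16\rfloor$. By (A.2), $\Pr(N(n)<m)\le1/4$ for large $n$. Hence, with probability at least $1/2$, none of the first $m$ peaks over $J_n$ exceeds $y_n$. Independence gives $m\Pr(W^{J_n}>y_n)\le\log2$. ∎

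**Lemma A.2.** *Under Assumption 1(i), the number $G$ of visits in one block to a bounded Borel set $F$ satisfies $\Pr(G\ge i)\le Ce^{-ci}$, with constants depending on $F$.*

**Proof.** Choose $t_0$ with $\Pr_{\nu_j}(\tau<t_0)\ge1/2$ for each of the finitely many cells that meet $F$. Applying (A.1) at the $i$th visit gives $\Pr(G\ge i+t_0+1)\le(1-b/2)\Pr(G\ge i)$. ∎

The next lemma combines the embedding of nonnegative supermartingales (see Gushchin and Urusov, 2016) with the branching structure of a simple random walk (Harris, 1952). Barlow (1983) proved related inequalities for continuous martingales.

**Lemma A.3.** *Let $\{\zeta_t\}$ be a nonnegative supermartingale. Let $U$ be the supremum, over integers $k\ge0$, of its number of upcrossings of $[k,k+1]$. Then $\Pr(U\ge u)\le(\mathsf E\zeta_0+1)/u$ for $u>0$.*

**Proof.** Prefix the value $y=\lceil\mathsf E\zeta_0\rceil$ to the sequence. The result has the law of a Brownian motion started at $y$, stopped at 0, and observed at nondecreasing random times. To produce each new value, first wait until the motion reaches the conditional mean of that value, which lies between 0 and the current value. Then apply Skorokhod's randomized two-point embedding, whose two exit points are nonnegative.

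The successive distinct integers visited by the motion form a simple random walk absorbed at 0. Let $U_k$ count its steps from $k$ to $k+1$. Then $U\le\sup_kU_k$ and $U_0=0$.

For $k\ge1$, the walk steps from $k$ to $k-1$ exactly $U_{k-1}+1\{k\le y\}$ times, and its last step from $k$ is downward. Generate the walk by independent sequences of coin tosses, one at each site. Given $U_0,\dots,U_{k-1}$, the variable $U_k$ is then a sum of $U_{k-1}+1\{k\le y\}$ independent geometric variables with mean one. So $U_k+(y-k)^+$ is a nonnegative martingale started at $y$, and Doob's inequality applies. ∎

We also use two classical inequalities. If a martingale $S$, started at zero, has increments bounded by $B$, then (Freedman, 1975)
$$\Pr(|S_n|\ge y,\ \langle S\rangle_n\le v)\le2\exp\{-y^2/(2v+2By)\}. \tag{A.3}$$
If the $\xi_t$ are independent and centered with total variance $\sigma^2>0$, and $0<\delta\le1$, then the distribution function of $\sum\xi_t/\sigma$ differs from the standard normal one by at most (Petrov, 1995, Chapter 5)
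$$C\sigma^{-2-\delta}\sum\mathsf E|\xi_t|^{2+\delta}. \tag{A.4}$$

## Appendix B: Proofs of main results

Let $Z_k(j)$ be the number of visits to $C_j$ in block $k$, and put
$$\bar M^J(m)=\max_{j\in J}\sum_{k=1}^mZ_k(j).$$
We omit $J$ when $J=\mathbb Z^d$. Clearly
$$M_n^J\le\tau_0+1+\bar M^J(N(n)+1). \tag{B.1}$$
The proofs rest on four lemmas, of which the first is the central one.

**Lemma B.1.** *Let Assumption 1(i) hold, let $J\subset\mathbb Z^d$, and let $u_0\ge0$. Suppose that $\Pr(W^J>u)\le A/u$ for all positive $u\ge u_0$. Then $J$ is a disjoint union $J'\cup J''$, with $J''$ empty if $u_0=0$, such that*
$$\Pr(\bar M^{J'}(m)>u)\le CAm/u\quad(m\ge1,\ u>0),\qquad \sup_{j\in J'}\pi(C_j)\le CA, \tag{B.2}$$
$$\Pr(Z_1(j)>8iu_0)\le(1-b/2)^i\quad(j\in J'',\ i=1,2,\dots). \tag{B.3}$$
*The constant $C$ depends only on $b$.*

**Proof.** For $j\in J$, let $w_j$ be the smallest integer $w\ge0$ with $\Pr_{\nu_j}(M_\tau^J\le w)\ge1/2$. Then also $\Pr_{\nu_j}(M_\tau^J\ge w_j)\ge1/2$. For $l\ge0$, define
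$$J_l=\{j\in J:2^l\le w_j+1<2^{l+1}\}.$$
In the first two steps the chain starts from $\nu$.

*Step 1: a group with a large median is rarely entered.* We claim that
$$\Pr(W^{J_l}\ge1)\le(4/b)\Pr(W^J>2^{l-2}). \tag{B.4}$$
This is immediate for $l=0$. For $l\ge1$, let $\sigma$ be the first visit to a cell $C_j$ with $j\in J_l$. By (A.1), with conditional probability at least $b/2$, the restarted chain visits some cell of $J$ at least $w_j>2^{l-2}$ times up to its first regeneration.

On $\{\sigma\le\tau\}$, this stretch of path lies within the initial block or is the next block. Both blocks have the generic law. Therefore $(b/2)\Pr(\sigma\le\tau)\le2\Pr(W^J>2^{l-2})$, which is (B.4).

*Step 2: the peak within a group has a geometric tail.* For $i\ge0$, let $\sigma_i$ be the first time $t$ with $M_t^{J_l}=i2^{l+1}+1$. Then $\{\sigma_i\le\tau\}=\{W^{J_l}>i2^{l+1}\}$. On this event, $X_{\sigma_i}\in C_j$ for some $j\in J_l$.

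By (A.1), with conditional probability at least $b/2$, the rest of the block adds at most $w_j$ visits to every cell of $J$. In that case $W^{J_l}\le i2^{l+1}+1+w_j<(i+1)2^{l+1}$. Induction gives
$$\Pr(W^{J_l}>i2^{l+1})\le(1-b/2)^i\Pr(W^{J_l}\ge1). \tag{B.5}$$
Let $J''$ be the union of the groups with $2^{l-2}<u_0$. Then (B.3) follows from (B.5).

*Step 3: summation over blocks.* For every remaining $l$, (B.4) and (B.5) give
$$\Pr(W^{J_l}\ge1)\le C_1A2^{-l},\qquad \mathsf EW^{J_l}\le C_1A,\qquad \mathsf E(W^{J_l})^2\le C_1A2^l,$$
where $C_1$ depends only on $b$. The middle bound yields the assertion about $\pi(C_j)$.

Next, $\bar M^{J'}(m)\le\sup_l\sum_{k\le m}W_k^{J_l}$, where the supremum is over the remaining $l$. Suppose $u\ge2C_1Am$. For $2^l\le u$, use Chebyshev's inequality. For $2^l>u$, bound the probability that any of the $m$ blocks enters the group. This gives
$$\Pr(\bar M^{J'}(m)>u)\le\sum_{2^l\le u}\frac{4C_1Am2^l}{u^2}+\sum_{2^l>u}C_1Am2^{-l}\le\frac{10C_1Am}u.$$
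For $u<2C_1Am$, the last bound exceeds one. ∎

**Lemma B.2.** *Let Assumption 1 hold and $h\to0$. Almost surely, for all large $n$ and all $x$,*
$$\sum_{t=0}^n1\{|X_t-x|\le h\}\le C\Big(h^d\max_{j:\,x\in C_j}\ell_n(j)+\log n\Big).$$

**Proof.** Fix a cell with $\pi(C_j)>0$ and a Borel set $I\subset C_j$, and put $\rho=\pi(I)/\pi(C_j)$. Split the chain using the pair $(b1_{C_j},\nu_j)$. Let $\xi_0,\xi_1,\dots$ count the visits to $I$ in the initial and subsequent blocks of this splitting. They are independent, and $\mathsf E\xi_k=\rho/b$ for $k\ge1$.

Each visit to $I$ ends its block with probability $b$, so $\Pr(\xi_k>i)\le(1-b)^i\Pr(\xi_k\ge1)$. Since $e^{b/2}(1-b)<1$, we obtain
$$\mathsf Ee^{b\xi_0/2}\le C,\qquad \mathsf Ee^{b\xi_k/2}\le1+C\rho\quad(k\ge1).$$
Every block ends with a visit to $C_j$, so the first $k$ such visits occur in blocks $0,\dots,k-1$. The exponential Markov inequality gives, from any starting point,
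$$\Pr\{\text{more than }C(k\rho+y)\text{ of the first }k\text{ visits to }C_j\text{ lie in }I\}\le Ce^{-y}. \tag{B.6}$$
This statement concerns only the law of $\{X_t\}$, and its constants depend only on $b$.

We return to the original splitting. Cells of $\pi$-measure zero are almost surely not visited after $\tau_0$, so we may disregard them. Apply (B.6) conditionally at time $t$, with $rj$ a lattice point nearest to $X_t$ and with $I=B(X_t,2h)$. Once $8h\le r$, we have $B(z,r/4)\subset C_j$ for every $z\in I$. Assumption 1(ii) then gives $\rho\le C_0(4h)^d$.

Take $y=4\log n$ and sum over $t\le n$ and $k\le n+1$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$.

Given $x$, let $t$ be the first time in $(\tau_0,n]$ with $X_t\in B(x,h)$, if there is one. Then $B(x,h)\subset I\subset C_j$, and there are at most $\ell_n(j)$ visits to $C_j$ during $[t,n]$. The initial block contributes at most $\tau_0+1$, which is eventually below $\log n$. ∎

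The next lemma follows the truncation method of Wang and Chan (2014). We attach the grid to the observations in order to cover all of $\mathbb R^d$. Fix $\gamma$ with $1/q<\gamma<\varepsilon_0/2$, and put $\Lambda_n(x)=\sum_{t\le n}|L((X_t-x)/h)|$. Note that Assumption 2 forces $\varepsilon_0<1$, so $q>2$.

**Lemma B.3.** *Under Assumption 2, almost surely, for all large $n$ and all $x$,*
$$|S_n(x)|\le C\big(\sqrt{\Lambda_n(x)\log n}+n^\gamma\log n\big).$$

**Proof.** Let $\bar e_t$ be $e_t1\{|e_t|\le n^\gamma\}$ minus its conditional mean given $\mathcal G_{t-1}$. Since $\sum_t\Pr(|e_t|>t^\gamma)<\infty$, almost surely $\max_{t\le n}|e_t|\le n^\gamma$ for large $n$. Each subtracted mean is at most $Cn^{\gamma(1-q)}$ in absolute value. Hence $\sum_{t\le n}|e_t-\bar e_t|\le Cn^\gamma$ eventually, and we may replace $e_t$ by $\bar e_t$.

Let $v$ range over an $n^{-2}$-net of $B(0,1)$ with $O(n^{2d})$ points. For fixed $t$, the weights $L_i=L((X_i-X_t)/h-v)$, $i\ge t$, are predictable. By (A.3), for large enough $C$ and each integer $k\ge1$,
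$$\Pr\Big\{\Big|\sum_{i=t}^nL_i\bar e_i\Big|>C(\sqrt{k\log n}+n^\gamma\log n),\ \ \sum_{i=t}^n|L_i|\le k\Big\}\le2n^{-2d-4}.$$
There are $O(n^{2d+2})$ relevant triples $(t,v,k)$. Almost surely, none of these events occurs for large $n$.

If $B(x,h)$ is not visited by time $n$, then $S_n(x)=0$. Otherwise, let $t$ be the first visit and let $v$ be a net point nearest to $(x-X_t)/h$. Replacing the weights by $L_i$ for $i\ge t$ changes the truncated sum by $O(n^{\gamma-1})$ and changes $\Lambda_n(x)$ by $O(n^{-1})$. Taking $k=\lceil\Lambda_n(x)\rceil+1$ finishes the proof. ∎

Fix $R_0\ge r$ such that $\pi(C_j)>0$ for some $j$ with $|rj|\le R_0/2$. Under Assumption 2(i), the strong law for blocks and Lemma A.1(iii) give, almost surely for large $n$,
$$M_n(R_0/2)\ge cN(n),\qquad N(n)h^d\ge\frac{a(n)h^d}{\log^2n}\ge\frac{n^{\varepsilon_0}}{\log^2n}. \tag{B.7}$$

**Lemma B.4.** *Let Assumptions 1 and 2 hold, and let $R_n\in[R_0,\infty]$ be deterministic. Almost surely, for large $n$,*
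$$\|S_n\|_{R_n}\le C\sqrt{h^dM_n(2R_n)\log n}.$$
*If Assumption 3 also holds and $R_n/\log n\to\infty$, then almost surely, for large $n$,*
$$\|S_n\|_{R_n}\ge c\sqrt{h^dM_n(R_n/2)\log n}.$$

**Proof.** The upper bound follows from Lemmas B.2 and B.3. The additive terms are absorbed by (B.7), since $2\gamma<\varepsilon_0$.

For the lower bound, condition on a path of the split chain for which Lemma B.2 and (B.7) hold. Since $M_n(R_n/2)\ge1$ and $M_n\le n+1$, one of the radii $R=R_n/2+4ri$, $0\le i\le\log_2(n+1)$, satisfies $M_n(R+4r)\le2M_n(R)$. For large $n$ we have $R+4r\le R_n$. If $R_n=\infty$, take $R=\infty$. Put $\mu=h^dM_n(R)$. By Lemma B.2, every $B(x,h)$ with $|x|\le R+2r$ contains at most $C\mu$ observations.

Choose $v_0$ and $\rho>0$ with $|L|\ge c$ on $B(v_0,\rho)$. Take a cell that attains $M_n(R)$, and cover it by $O(h^{-d})$ cubes $B(z,\rho h)$ whose centers form a regular grid in the cell. Each cube contains at most $C\mu$ observations, and together they contain at least $\mu h^{-d}$. So at least $ch^{-d}$ of them contain at least $c\mu$ observations each.

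After reducing $c$, we can keep $ch^{-d}$ such cubes whose centers $z_i$ are more than $2h$ apart. Put $x_i=z_i-hv_0$. The sums $S_n(x_i)$ involve disjoint sets of errors, so they are conditionally independent. Each has at most $C\mu$ nonzero terms and conditional variance $\sigma_i^2\ge c\mu$.

Let $\delta=\min(q-2,1)$. By (A.4) and (B.7), the normal approximation error for each sum is at most $C\mu^{-\delta/2}\le n^{-\delta\varepsilon_0/3}$. Fix $0<\lambda<\min(\delta\varepsilon_0/3,\,d\varepsilon_1)$. For large $n$, each event $\{S_n(x_i)>\sigma_i\sqrt{\lambda\log n}\}$ has conditional probability at least $n^{-\lambda}$. The conditional probability that none occurs is at most $\exp(-cn^{d\varepsilon_1-\lambda})$, which is summable. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 3.1.** Part (i) is Lemma B.4 with $R_n=\infty$. It says that $\|\Phi_n\|/\eta_n$ eventually lies between two constant multiples of
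$$\Delta_n=\sqrt{a(n)M_n}/N(n). \tag{B.8}$$
Since $N(n)\asymp_Pa(n)$, part (ii) reduces to
$$M_n=O_P(a(n)^{1/\kappa})\iff\Pr(W>u)=O(u^{-\kappa}). \tag{B.9}$$
We prove this using only Assumption 1(i).

Assume the tail bound. Then $\Pr(\bar M(m)>u)\le Cmu^{-\kappa}$. For $\kappa=1$, this is Lemma B.1 with $u_0=0$. For $\kappa<1$, it follows from
$$\Pr\Big(\sum_{k\le m}W_k>u\Big)\le m\,\mathsf E\min(W,u)/u.$$
Now (B.1) and $N(n)=O_P(a(n))$ give the left side of (B.9).

Conversely, the left side and Lemma A.1(iv) give $\Pr(W>Ka(n)^{1/\kappa})\le16/a(n)$ for some $K$ and all large $n$. The tail bound follows because $a(n)\to\infty$ and $a(n+1)\le2a(n)$. ∎

**Proof of Theorem 3.2.** Write $a=a(n)$. If $0<\theta<\theta^*$, choose $\theta'>\theta$ and $A$ such that $\Pr(W(u^{\theta'})>u)\le A/u$ for $u\ge1$. Apply Lemma B.1 with
$$J=\{j:|rj|\le2a^\theta\},\qquad u_0=(2a^\theta)^{1/\theta'}.$$
By (B.1) and (B.2), $M_n^{J'}=O_P(a)$.

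To treat $J''$, fix $K$ and put $m=\lceil Ka\rceil$ and $y_n=8u_0\lceil\log^2n\rceil$. The size of $J$ is polynomial in $n$. So by (B.3), with probability tending to one, $Z_k(j)\le y_n$ for all $k\le m$ and $j\in J''$. Since $p$ is bounded, $\mathsf EZ_k(j)=\pi(C_j)\le C_2$ for a constant $C_2$. Chernoff's bound gives
$$\Pr\Big\{\sum_{k\le m}\min(Z_k(j),y_n)>2C_2m\Big\}\le\exp\{-C_2m/(3y_n)\}\le\exp(-n^c)$$
for large $n$, because $\theta<\theta'$ and $a\ge n^{\varepsilon_0}$. A union bound over $j$, together with (B.1), gives $M_n^{J''}=O_P(a)$. Lemma B.4 now yields the rate.

Conversely, suppose the rate holds for some $\theta>0$. Lemma B.4 gives $M_n(a^\theta/2)=O_P(a)$. By Lemma A.1(iv), $\Pr(W(a^\theta/2)>Ka)\le16/a$ for some $K$ and all large $n$.

Let $0<\theta'<\theta$. For large $u$, choose $n$ with $Ka\le u\le2Ka$. Then $u^{\theta'}\le a^\theta/2$, so $\Pr(W(u^{\theta'})>u)\le32K/u$. Hence $\theta'\le\theta^*$, and letting $\theta'\uparrow\theta$ gives $\theta\le\theta^*$. ∎

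**Proof of Theorem 3.3.** By Lemma B.4, it suffices to study $\Delta_n$ in (B.8).

(i) Assume (3.2). Fix $\varepsilon>0$ and put $a_i=a(2^i)$, $\lambda_i=\varepsilon\psi(2^i)$ and $m_i=\lceil a_i/\lambda_i\rceil$. By Lemma B.1,
$$\sum_{k\ge0}\Pr\Big\{\bar M(2^{k+1}m_i)>\frac{\lambda_i^24^km_i^2}{a_i}\Big\}\le\frac{Ca_i}{\lambda_i^2m_i}\le\frac C{\lambda_i}.$$
This is summable in $i$, so almost surely none of these events occurs for large $i$. By Lemma A.1(iii), also $N(2^i)\ge m_i$ eventually.

For $2^i\le n<2^{i+1}$, choose $k\ge0$ with $2^km_i\le N(n)<2^{k+1}m_i$. Then (B.1) gives
$$M_n-\tau_0-1\le\lambda_i^2N(n)^2/a_i\le2\varepsilon^2\psi(n)^2N(n)^2/a(n).$$
Since $M_n\to\infty$ and $\varepsilon$ is arbitrary, $\Delta_n=o(\psi(n))$ a.s.

If $\mathsf EW<\infty$, the strong law gives $M_n=O(N(n))$ a.s. Hence $\Delta_n^2=O(a(n)/N(n))=o(\psi(n))$ by Lemma A.1(iii).

(ii) The function $H=a/\psi$ is regularly varying with index $\beta$. Fix an integer $B$ with $B^\beta>2$, put $n_i=B^i$, and fix $K>0$. For large $i$, the sets of integers
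$$I_i=\{m:H(n_i)/(2K)<m\le H(n_i)/K\}$$
are disjoint, and $\#I_i\sim H(n_i)/(2K)$. The events $E_m=\{D_m>n_i\}$, $m\in I_i$, are independent. By (2.2), their probabilities sum to at least $(c/K)\sum_i1/\psi(n_i)=\infty$. So infinitely many occur almost surely.

On $E_m$, put $n=\tau_m$. Then $n>n_i$ and $N(n)=m$. Regular variation with positive index gives $\inf_{y\ge x}H(y)\sim H(x)$. With (B.7), we obtain for large $m$
$$\Delta_n^2/\psi(n)\ge cH(n)/m\ge cK/2.$$
The constant $c$ does not depend on $K$, so the first assertion follows.

For the second assertion, we claim that
$$\Pr\{D>n,\ W>c_1a(n)\}\ge c_2/a(n) \tag{B.10}$$
for some $c_1,c_2>0$ and all large $n$. Let $m=\lceil a(n)\rceil$. By (2.2), one of the first $m$ blocks is longer than $n$ with probability at least some constant $3c_3>0$. By Lemma A.1(i) and regular variation, there is an integer $K_1$ with $\Pr(\tau_m>K_1n)\le c_3$ for large $n$. By hypothesis, there is $K_2$ such that more than $K_2n/a(n)$ cells are visited by time $K_1n$ with probability at most $c_3$.

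Thus, with probability at least $c_3$, one of these blocks is longer than $n$ and visits at most $K_2n/a(n)$ cells. Its peak then exceeds $a(n)/K_2$. A union bound over the $m$ blocks proves (B.10).

Now repeat the argument with $E_m=\{D_m>n_i,\ W_m>c_1a(n_i)\}$. The function $\sqrt a/\psi$ is also regularly varying with positive index. So on $E_m$, for large $m$ and $n=\tau_m$,
$$\frac{\Delta_n}{\psi(n)}\ge\frac{\sqrt{c_1a(n_i)}}m\,\frac{\sqrt{a(n)}}{\psi(n)}\ge\frac{\sqrt{c_1}\,H(n_i)}{2m}\ge\frac{\sqrt{c_1}\,K}2.$$
Letting $K\to\infty$ completes the proof. ∎

**Proof of Proposition 3.4.** Start the chain from $\nu$. Note that $\nu V<\infty$, because $s(z)\,\nu V\le\mathsf PV(z)<\infty$ at any $z$ with $s(z)>0$. Let $U$ be the largest number of upcrossings of an interval $[k,k+1]$, $k$ an integer, made by $V(X_0),\dots,V(X_{\tau+1})$. We first bound the tail of $U$.

Let $\rho_0=-1$, let $\rho_i$ be the time of the $i$th visit to $F$, and let $G$ count the visits to $F$ up to time $\tau$. By (a), the process $V(X_t)$, run from time $\rho_i+1$ and stopped at $\rho_{i+1}$, is a nonnegative supermartingale. Given $\mathcal F_{\rho_i}$ (trivial for $i=0$), its initial mean is bounded by a constant. Let $U^{(i)}$ be its upcrossing supremum. Then $U\le\sum_{i=0}^G(U^{(i)}+1)$.

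Since $\{G\ge i\}\in\mathcal F_{\rho_i}$, Lemmas A.2 and A.3 give
$$\Pr(U\ge u)\le\sum_{i\ge0}\Pr\Big\{G\ge i,\ U^{(i)}+1>\frac u{2(i+1)^2}\Big\}\le\frac Cu\sum_{i\ge0}(i+1)^2e^{-ci}\le\frac Cu.$$

Next we convert visits into upcrossings. Fix $t$ and one of the at most $3^d$ cells $C_j$ that contain $X_t$. Group the visits to $C_j$ from time $t$ onwards into consecutive pairs. Call a pair *successful* if $V\le k_j$ one step after its first visit and $V\ge k_j+1$ one step after its second. A requirement attached to a visit that never occurs counts as met.

By (b), each pair is successful with conditional probability at least $b'^2$, given the past at its first visit. By Azuma's inequality, fewer than $b'^2i/2$ of the first $i$ pairs succeed with probability at most $e^{-ci}$. Successful pairs within the block give disjoint upcrossings counted by $U$. Therefore
$$\Pr(W\ge2i)\le\Pr(D>n)+\Pr(U\ge b'^2i/2)+3^dne^{-ci}.$$
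Take $n=\lceil i^{1/\varepsilon_0}\rceil$ and use $\Pr(D>n)\le1/a(n)$. All three terms are $O(1/i)$. ∎

**Proof of Corollary 3.5.** Take $r=1$. For $z\in C_j$, the transition density $f(\cdot-g(z))$ is bounded away from zero on $B(g(j),4)$, uniformly in $j$. This gives Assumption 1(i).

Let $V(x)=|x|+|x|^{1/2}$. For all real $w$, we have $|1+w|^{1/2}\le1+w/2-w^2/8+C|w|^3$. Hence, as $|y|\to\infty$,
$$\mathsf E|y+v_1|=|y|+O(|y|^{-3}),\qquad \mathsf E|y+v_1|^{1/2}\le|y|^{1/2}-\tfrac18\mathsf Ev_1^2\,|y|^{-3/2}+O(|y|^{-5/2}).$$
So $\mathsf EV(y+v_1)\le V(y)$ for large $|y|$, and the left side is locally bounded. Since $g$ is locally bounded and $|g(x)|\le|x|$ for large $|x|$, condition (a) of Proposition 3.4 holds.

The chain is Lebesgue irreducible, bounded sets are small, and $V(x)\to\infty$ as $|x|\to\infty$. Together with (a), these facts imply Harris recurrence (Meyn and Tweedie, 2009, Theorem 9.1.8).

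The conditions on $f$ give $f(x)\le C\int_{B(x,1/4)}f$. Inserting this in $p(y)=\int f(y-g(z))\,\pi(dz)$ proves Assumption 1(ii).

Each of the sets $\{|y|\le|g(j)|+1\}$ and $\{|y|\ge|g(j)|+3\}$ contains a unit interval inside $B(g(j),4)$. Thus condition (b) holds with $k_j=\lceil V(|g(j)|+1)\rceil$, and Proposition 3.4 gives (3.2).

In the two special cases, the growth condition on $a(n)$ in Proposition 3.4 follows from $\frac12$-null recurrence. Also $g(x)=x$ outside some $F=[-x_0,x_0]$ with $x_0>0$, so
$$\max_{t\le n}|X_t|\le|X_0|+\sup_F|g|+2\max_{t\le n}|v_1+\dots+v_t|=O_P(\sqrt n).$$
Only $O_P(\sqrt n)$ cells are therefore visited, and $\sqrt n/M_n=O_P(1)$. Since $M_n=O_P(a(n))$ by (B.9), we get $a(n)\ge c\sqrt n$.

For the reverse inequality, note that from any $z\in F$ the next state exceeds $x_0$ with probability at least $c$. A centered random walk with finite variance stays nonnegative for $n$ steps with probability at least $c/\sqrt n$ (Feller, 1971, Sections XII.7 and XVIII.5). Decomposing according to the last visit to $F$ up to time $n$ gives
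$$cn^{-1/2}\sum_{t\le n}\Pr(X_t\in F)\le1.$$
The number of visits to $F$, divided by $N(n)$, tends almost surely to $\pi(F)>0$. Thus $N(n)=O_P(\sqrt n)$ and $a(n)\le C\sqrt n$. Both parts of Theorem 3.3 now apply. ∎

**Proof of Corollary 3.6.** The chain regenerates almost surely from every point, so it is Harris recurrent. A block consists of one step near 0, possibly followed by a geometric stay with mean $2|k|^\omega$ near a single site $k$. This gives (2.3). A Riemann sum approximation gives
$$\Pr(D>t+1)=\sum_{k\ne0}c_\beta|k|^{-\omega}\big(1-\tfrac12|k|^{-\omega}\big)^t\sim2c_\beta\,t^{-\beta}\int_0^\infty y^{-\omega}e^{-y^{-\omega}/2}\,dy.$$
So the chain is $\beta$-null recurrent with $a(n)\asymp n^\beta$.

We check the remaining conditions of GKLT. The density (2.3) is bounded and has bounded derivatives. For each $z$, some $i$ has $\chi(z-i)\ge1/2$. Since $Q(i,i)\ge1/2$, the transition density is at least $\varphi(y-i)/4$, which gives their Assumption 1(ii). Each interval $[x-1,x+1]$ has positive invariant measure, and $s$ is bounded away from zero on it, so it is small.

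Our Assumption 1(i) holds with $r=1/16$ and $b=1/4$, because on each cell some $\chi(\cdot-i)$ is at least $1/4$. Assumption 1(ii) follows from (2.3) and the symmetry and unimodality of $\varphi$.

We next compute $\theta^*$. If $\theta<1-\beta$, then $\theta\omega<1$, and
$$\Pr(W(u^\theta)>u)\le\big(1-\tfrac12(u^\theta+1)^{-\omega}\big)^{u-2}=O(1/u).$$
If $\theta>1-\beta$, consider the sites with $u^{1-\beta}\le|k|\le2u^{1-\beta}$. Their total entrance probability is of order $u^{-\beta}$. For any fixed $K$, each holds the chain for more than $Ku$ steps with probability bounded away from zero. A block meets a bounded number of cells, so $\Pr(W(u^\theta)>u)\ge cu^{-\beta}$. Hence $\theta^*=1-\beta$.

For the same reason, $M_n\le c\delta n$ implies that each block contributes at most $\delta n$ observations by time $n$. In that case
$$\sum_{k\le N^*(n)}\min(D_k,\delta n)\ge n-\tau_0.$$
By Wald's identity, the left side has mean at most $2a(n)\delta n/a(\delta n)\sim2\delta^{1-\beta}n$. Markov's inequality, with $\delta$ small, shows that $M_n\asymp_Pn$. By (3.1), $\|\Phi_n\|\asymp_Pn^{(1-\beta)/2}\eta_n$.

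Finally, put $R_n=n^{1-\beta}\log n$. Wald's identity also gives
$$\Pr\Big(\max_{t\le n}|X_t|>R_n-1\Big)\le o(1)+2a(n)\sum_{|k|>R_n-2}Q(0,k)=o(1)+O\big((\log n)^{1-\omega}\big).$$
Thus $\|\Phi_n\|_{R_n}=\|\Phi_n\|$ with probability tending to one, which proves (3.3). ∎

**Proof of Theorem 4.1.** Lemma B.2 and (B.7) give the first of the following bounds, almost surely and uniformly in $x$. Integrating $\hat p_n$ over $B(rj,2r)$ gives the second.
$$\hat p_n(x)\le C\max_{j:\,x\in C_j}\frac{\ell_n(j)}{N(n)}+o(1),\qquad \frac{\ell_n(j)}{N(n)}\le C\sup_{B(rj,2r)}\hat p_n. \tag{B.11}$$
Part (i) follows from (B.11) and (B.9).

*Bounded sets.* We show that $\|\hat p_n-p\|_R\to0$ a.s. for each fixed $R$. Let $G_k$ count the visits to $B(0,R+1)$ in block $k$. By Lemma A.2, almost surely $\max_{k\le n+1}G_k\le\log^2n$ for large $n$.

Let $\xi_k(x)$ be the sum of $L((X_t-x)/h)$ over block $k$, multiplied by $1\{G_k\le\log^2n\}$. Uniformly in $|x|\le R$, these i.i.d. variables lie in $[0,C\log^2n]$ and have mean $h^d(p(x)+o(1))$. For $\varepsilon>0$ and $a(n)/\log^2n\le m\le n+1$, (A.3) gives
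$$\Pr\Big\{\Big|\sum_{k\le m}(\xi_k(x)-\mathsf E\xi_k(x))\Big|>\varepsilon mh^d\Big\}\le2\exp(-c_\varepsilon n^{\varepsilon_0}/\log^4n).$$
Sum over $m$ and over an $n^{-3}$-net of $B(0,R)$, and apply the Borel–Cantelli lemma. Since $h\ge1/n$, passing from the net to all $x$ changes the sums by $o(1)$. Apart from the initial block, $N(n)h^d\hat p_n(x)$ lies between the sums with $m=N(n)$ and $m=N(n)+1$. The claim follows from (B.7).

*Sufficiency.* Put $J(R)=\{j:|rj|>R\}$, and suppose $u\Pr(W>u)\to0$. A block is finite, so $\Pr(W^{J(R)}\ge1)\to0$ as $R\to\infty$. Since $W^{J(R)}\le W$, it follows that
$$A_R=\sup_{u>0}u\Pr(W^{J(R)}>u)\to0.$$
Lemma B.1 and Assumption 1(ii) give $p(x)\le CA_R$ for $|x|>R+r$. Lemma B.1, (B.1) and $N(n)\asymp_Pa(n)$ give
$$\lim_{R\to\infty}\limsup_n\Pr\{M_n^{J(R)}>\varepsilon N(n)\}=0\qquad(\varepsilon>0).$$
With (B.11) and the result for bounded sets, this proves sufficiency in (ii).

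If $\mathsf EW<\infty$, the same bound on $p$ holds. The strong law gives $\limsup_nM_n^{J(R)}/N(n)\le\mathsf EW^{J(R)}$ a.s., and the right side tends to zero as $R\to\infty$. This proves sufficiency in (iii).

*Necessity.* Suppose $\|\hat p_n-p\|=o_P(1)$. Since $\hat p_n$ has compact support, $p$ vanishes at infinity. Given $\varepsilon>0$, (B.11) then provides $R$ with $\Pr\{M_n^{J(R)}>\varepsilon N(n)\}\to0$. As $\Pr\{N(n)>16a(n)\}\le1/8$, Lemma A.1(iv) applies with $y_n=16\varepsilon a(n)$. It yields
$$\limsup_{u\to\infty}u\Pr(W^{J(R)}>u)\le512\,\varepsilon.$$
Now $W=\max(W^{J(R)},W(R))$, and $W(R)$ has a geometric tail by Lemma A.2. Since $\varepsilon$ is arbitrary, $u\Pr(W>u)\to0$.

If the convergence is almost sure, then (B.11) at $n=\tau_m$ shows that $\sup_mW_m/m<\infty$ a.s. The second Borel–Cantelli lemma forces $\mathsf EW<\infty$. ∎

**Proof of Corollary 4.2.** Since $L\ge0$ and $m_0$ is Lipschitz,
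$$|\hat m_n(x)-m_0(x)|\le|S_n(x)|/\Lambda_n(x)+Ch.$$
On the stated domain, Lemma A.1(iii) gives $\Lambda_n(x)\ge\delta N(n)h^d\ge\delta n^{\varepsilon_0}/\log^2n$ for large $n$, almost surely. By Lemma B.3, the first term is therefore at most $C\sqrt{\log n/\Lambda_n(x)}\le C\sqrt{\log n/(\delta N(n)h^d)}$. ∎
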